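\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{obs}[thm]{Observation}

\newcommand{\tb}{\mathrm{TB}}
\newcommand{\nL}{\mathscr L}
\newcommand{\nR}{\mathscr R}
\newcommand{\nN}{\mathscr N}
\newcommand{\nP}{\mathscr P}
\newcommand{\cg}[2]{\left\{#1\mid #2\right\}}
\newcommand{\nil}{\varnothing}
\newcommand{\cp}[1]{\langle #1\rangle}
\newcommand{\ov}{\overline}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Adding outcomes of bidding combinatorial games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In alternating normal play, a small table records which outcomes a disjunctive sum can have, given the outcomes of its two components. We ask for this table when the move order is decided by discrete Richman auctions, with the outcome classes of Kant, Larsson, Rai and Upasany. For any total budget and any two feasible outcomes, every feasible outcome that satisfies six linear inequalities appears as the outcome of a sum. The inequalities are also necessary if the total budget is at most one, or if, for some partition of the budget, one of the components is lost by whoever holds the tiebreaking marker. In the remaining cells of the table they may fail, and we prove that the largest violation grows, up to constant factors, like the total budget to the power $2/3$. Along the way we find an invertible game in every outcome class.
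\end{abstract}

\maketitle

\section{Introduction}

Suppose that Left can win the game $G$ with $x$ dollars, and the game $H$ with $y$ dollars. How much does she need if the two games are put side by side, and the winner of each auction chooses where to move? She might keep two purses and offer the larger of her two planned bids. If she wins the auction, she moves in the game that called for this bid. If Right wins it, she puts his money in the purse of the game where he moves. This suggests that $x+y$ dollars should do. But ties are resolved by a single marker, and both purses may need it at once. Since the marker is never worth more than a dollar, one might expect a correction of a dollar or so. We will see that the correction can be of order $\min\{x,y\}^{2/3}$, and no larger.

Our setting is that of Kant, Larsson, Rai and Upasany \cite{KLRU1}, who combine normal play \cite{BCG,S} with Richman auctions \cite{LLPU} in discrete form \cite{DP}; see \cite{KL} for a survey. For every total budget $\tb$ they determine the outcome classes, and $\tb=0$ gives the four classes of alternating play. They note that the outcomes of the components do not determine the outcome of a disjunctive sum. Their sequel \cite{KLRU2} therefore turns to game comparison, and gives a constructive test under a proviso. There, numbers keep a group structure, while $*=\cg00$ loses its inverse.

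How much do the outcomes of the components determine? In alternating normal play the answer is the classical Table~\ref{tab:alt}. In alternating mis\`ere play they determine nothing, as Mesdal and Ottaway showed \cite{MO}. For bidding play the question does not seem to have been asked.

\begin{table}[ht]
\centering
\caption{The possible outcomes of a sum in alternating normal play. The pairs are the short forms of Section~\ref{sec:setup}.}\label{tab:alt}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $\nL$ & $\nN$ & $\nP$ & $\nR$\\ \hline\hline
$\nL=(0,0)$ & $\nL$ & $\nL,\nN$ & $\nL$ & all\\ \hline
$\nN=(0,1)$ & $\nL,\nN$ & all & $\nN$ & $\nN,\nR$\\ \hline
$\nP=(1,0)$ & $\nL$ & $\nN$ & $\nP$ & $\nR$\\ \hline
$\nR=(1,1)$ & all & $\nN,\nR$ & $\nR$ & $\nR$\\ \hline
\end{tabular}
\end{table}

The two purses suggest six linear inequalities (Section~\ref{sec:sums}). Our first main result is that every feasible outcome allowed by them appears, for every total budget (Section~\ref{sec:appear}). This gives the whole table for $\tb\le1$. For larger budgets, the table has about $\tb^2/2$ rows and columns, and we get every cell outside a square block of side $2\tb+3$. The same tools give an invertible game in every outcome class, including that of $*$ (Section~\ref{sec:toll}).

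The remaining block contains the outcomes of familiar games such as $*$, and there the inequalities can fail. We do not determine these cells exactly. Our second main result bounds the failure in each of them from above and from below, and both bounds have the exponent $2/3$ (Sections~\ref{sec:upper} and~\ref{sec:lower}). In particular, the worst violation in the table is $\Theta(\tb^{2/3})$.

\section{Rules and thresholds}\label{sec:setup}

All games are short game forms $G=\cg{G^{\mathcal L}}{G^{\mathcal R}}$, with typical options $G^L$ and $G^R$, and $0=\cg\nil\nil$. A move in the sum $G+H$ is a move in exactly one component. The conjugate $\ov G$ is obtained by interchanging the players throughout.

Fix a total budget $\tb\ge0$, and put
\[N=\tb+1.\]
Left owns $p$ dollars, Right owns $\tb-p$, and one of them holds the marker. We write $(G,\widehat p\,)$ if Left holds it, and $(G,p)$ otherwise. Before each move, each player bids an integer between $0$ and their budget. The higher bidder pays the bid to the opponent and has to move. A tie is won by the marker holder, who then hands over the marker as well as the bid. The holder may also attach the marker to a bid, and then it is handed over whenever that bid wins. A player who has to move, and cannot, loses.

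A pair of integers $(a,b)$ is a \emph{feasible outcome} if $0\le a,b\le N$ and $b\le a+1$. We rely on the following facts, which are the First Fundamental Theorem, Outcome Monotonicity, Marker Worth and the Main Theorem of \cite{KLRU1}.

\begin{thm}[\cite{KLRU1}]\label{thm:source}
In every position, one of the players has a pure winning strategy. For every game $G$ there is a feasible outcome $o(G)=(a(G),b(G))$ such that Left wins $(G,\widehat p\,)$ if and only if $p\ge a(G)$, and she wins $(G,p)$ if and only if $p\ge b(G)$. Every feasible outcome is the outcome of some game.
\end{thm}

This pair of thresholds is called the short form in \cite{KLRU1}. Left prefers small thresholds. We have $o(0)=(N,0)$ and $o(\ov G)=(N-b(G),N-a(G))$. Accordingly, the conjugate of an outcome $(a,b)$ is $(N-b,N-a)$.

Let
\[B(G)=\min_{G^L}b(G^L),\qquad A(G)=\max_{G^R}a(G^R),\]
where $B(G)=N$ if Left has no option, and $A(G)=0$ if Right has none. Then $A(\ov G)=N-B(G)$. For integers $u$ and $v$, let
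\[\alpha(u,v)=\max\left\{u,\left\lfloor\tfrac{u+v}2\right\rfloor\right\},\qquad
\beta(u,v)=\min\left\{v,\left\lceil\tfrac{u+v}2\right\rceil\right\}.\]
Both functions are nondecreasing in each argument, and adding an integer to both arguments adds it to the value. If $v\le u+1$, their values are $u$ and $v$. If $v\ge u$, their values are the two roundings of the midpoint.

The next lemma is the counterpart, for the present rules, of the discrete Richman calculus of Develin and Payne \cite[Theorem 3.7]{DP}; see also \cite{AS}.

\begin{lem}[Threshold Recursion]\label{lem:rec}
For every game $G$, we have $a(G)=\alpha(B(G),A(G))$ and $b(G)=\beta(B(G),A(G))$.
\end{lem}

\begin{proof}
Write $A=A(G)$, $B=B(G)$ and $q=\tb-p$. We claim that Left wins $(G,\widehat p\,)$ if and only if some integer $\ell\ge0$ satisfies
\begin{equation}\label{eq:bid}
p-\ell\ge B\quad\text{and}\quad p+\ell+1\ge A.
\end{equation}
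Given such an $\ell$, she bids it with the marker attached. If she wins the auction, the first inequality gives her a winning option. If Right outbids her, the second one shows that he has no winning option.

Conversely, let her winning bid be $\ell$, with or without the marker. Suppose that $\ell\le q$. Right can tie, so $p-\ell\ge B$. Also, either he can bid $\ell+1$, or $p+\ell+1=N$, and in both cases $p+\ell+1\ge A$. Suppose that $\ell>q$. Then Left wins some $G^L$ with $p-\ell$ dollars, with or without the marker. By feasibility, $B\le p-\ell+1\le p-q$, so \eqref{eq:bid} holds with $q$ in place of $\ell$.

Now, \eqref{eq:bid} has a solution if and only if $p\ge B$ and $2p+1\ge A+B$, that is, $p\ge\alpha(B,A)$. The formula for $b(G)$ follows by conjugation.
\end{proof}

\begin{defi}[Cold Outcome, Stake]
An outcome $(a,b)$ is \emph{cold} if $a>b$, that is, if for some partition of the budget whoever holds the marker loses. A game is cold if its outcome is. The \emph{stake} of a game is $t(G)=A(G)-b(G)\ge0$.
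\end{defi}

Conjugation preserves coldness, and exactly $2N+1$ feasible outcomes are not cold. The following facts can be read off from Lemma~\ref{lem:rec}.

\begin{obs}\label{obs:stake}
Let $G$ be a game.
\begin{enumerate}[(i)]
\item $G$ is cold if and only if $A(G)<B(G)$. Its stake is $0$ if and only if $A(G)\le B(G)+1$, and then $o(G)=(B(G),A(G))$.
\item If $t(G)>0$, then both players have options, and $B(G)\le b(G)-t(G)$. In particular, $t(G)\le b(G)$ for every game.
\item $\beta(\min\{B(G),b(G)\},A(G))=b(G)$.
\end{enumerate}
\end{obs}

\section{A first look at sums}\label{sec:sums}

\begin{defi}[Addition Table]
For feasible outcomes $\omega_1$ and $\omega_2$, let
\[\omega_1\oplus\omega_2=\{o(G+H): o(G)=\omega_1,\ o(H)=\omega_2\}.\]
A triple of feasible outcomes $\omega_i=(a_i,b_i)$, $i=1,2,3$, is \emph{admissible} if
\begin{equation}\label{eq:adm}
\begin{gathered}
a_1+a_2-N\ \le\ a_3\ \le\ \min\{a_1+b_2,\ a_2+b_1\},\\
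\max\{a_1+b_2,\ a_2+b_1\}-N\ \le\ b_3\ \le\ b_1+b_2.
\end{gathered}
\end{equation}
\end{defi}

The three upper bounds come from Left's two purses, with the marker in at most one of them. The three lower bounds are their conjugates, so conjugation preserves admissibility. After division by $N$, they resemble the Boole--Fr\'echet bounds of probability theory. For $\tb=0$ they reproduce Table~\ref{tab:alt}.

Left can always afford an extra component if she pays its stake on top of its threshold. Here and below, inductions on a pair of games are on the sum of their birthdays.

\begin{lem}[Shift]\label{lem:shift}
For all games $G$ and $H$,
\[a(G+H)\le a(G)+A(H)\quad\text{and}\quad b(G+H)\le b(G)+A(H).\]
\end{lem}

\begin{proof}
We have $B(G+H)\le B(G)+A(H)$, by induction if Left has an option in $G$, and trivially otherwise. Induction also gives $a(G^R+H)\le a(G^R)+A(H)$ and, with the components interchanged, $a(G+H^R)\le a(H^R)+A(G)$. Hence $A(G+H)\le A(G)+A(H)$. Now apply Lemma~\ref{lem:rec}.
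\end{proof}

\begin{thm}[Cold Sums]\label{thm:cold}
Suppose that $G$ or $H$ is cold, or that $\tb\le1$. Then the triple $o(G)$, $o(H)$, $o(G+H)$ is admissible.
\end{thm}

\begin{proof}
Denote the three outcomes by $(a_i,b_i)$. By conjugation, it suffices to prove the upper bounds in \eqref{eq:adm}.

Suppose that $H$, say, is cold. Then $A(H)=b_2$, and Lemma~\ref{lem:shift} gives $a_3\le a_1+b_2$ and $b_3\le b_1+b_2$. If $G$ is cold too, it also gives $a_3\le a_2+b_1$. Otherwise $a_1\le b_1$, so $a_3\le a_1+b_2\le b_1+a_2$.

Suppose that $N\le2$. By symmetry, we only need $a_3\le a_1+b_2$ and $b_3\le b_1+b_2$. If $t(H)=0$, then Lemma~\ref{lem:shift} applies. Otherwise $N=2$ and $o(H)=(1,1)$, and the two bounds are trivial unless $a_1=0$ or $b_1=0$, respectively. If $b_1=0$, then $A(G)=0$ by Observation~\ref{obs:stake}(ii), so $b_3\le1$ by Lemma~\ref{lem:shift}. If $a_1=0$, then $b(G^L)=0$ for some $G^L$. Hence $b(G^L+H)\le1$, and $a_3\le\alpha(1,2)=1$.
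\end{proof}

\section{Games that collect a toll}\label{sec:toll}

To control the outcome of a sum, we would like a component that costs Left exactly $k$ dollars. Write $\cp z=\min\{z,N\}$. Let $\lambda(X)$ be the length of the longest sequence of Left moves starting at $X$. Define $\varphi(X)$ recursively as the minimum of $b(X)$ and all the numbers $1+\varphi(X^L)$. By Observation~\ref{obs:stake}(i),
\begin{equation}\label{eq:phi}
\varphi(X)=b(X)\quad\text{if }\lambda(X)\le1\text{ and }t(X)=0.
\end{equation}

\begin{lem}[Toll]\label{lem:toll}
For every $j\ge1$ there are games $Q_k$ and $P_k=\cg\nil{Q_k}$, for $0\le k\le N$, such that $a(Q_k)=b(P_k)=k$, and
\[a(Q_k+X)\ge\cp{k+\varphi(X)},\qquad b(P_k+X)\ge\cp{k+\varphi(X)}\]
for all games $X$ with $\lambda(X)\le j$.
\end{lem}

We call these games \emph{tolls of range $j$}. The proof rounds midpoints upwards until nothing changes, an idea familiar from discrete midpoint convexity \cite{MMTT}.

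\begin{proof}
Let $I$ be the integer game $-(j+1)$, where Right has $j+1$ successive moves and Left has none. If $\lambda(X)\le j$, then $o(I+X)=(N,N)$. Indeed, let Right always bid $0$ and move only in $I$. Each of his moves costs him the marker, which returns only with a Left move. So he is called on at most $j+1$ times.

For all $n\ge0$, put $T_0^n=0$ and $T_N^n=Q_N^n=I$. For the other values of $k$, use Theorem~\ref{thm:source} to choose games with $b(T_k^0)=k$ and $a(Q_k^0)=k$, and let
\[T_k^{n+1}=\cg{T_{k-1}^n}{Q_{k+1}^n}\ \ (0<k<N),\qquad
Q_k^{n+1}=\cg{T_k^n}{Q_{k+1}^n}\ \ (0\le k<N).\]
By Lemma~\ref{lem:rec}, $b(T_k^n)=a(Q_k^n)=k$ for all $n$.

\medskip
\noindent\textbf{Claim.} Let $0\le i\le j$. If $n$ is large enough, then for all $k$ and all $X$ with $\lambda(X)\le i$, writing $y=\varphi(X)$,
\[b(T_k^n+X)\ge\cp{k+y},\quad a(Q_k^n+X)\ge\cp{k+y},\quad b(Q_k^n+X)\ge\cp{k+1+y}.\]

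\noindent\emph{Proof of Claim.} By induction on $i$, we may use the claim for every $X^L$. There are finitely many values of $y$. Fix one that occurs, and let $X$ range over the games with $\lambda(X)\le i$ and $\varphi(X)=y$. Let $u_k$ be the largest integer not exceeding $\cp{k+y}$ such that $b(T_k^n+X)\ge u_k$ for all large $n$, uniformly in $X$. Then $u_0=y$ and $u_N=N$.

Since $\varphi(X^L)\ge y-1$, for large $n$ we have $b(T_k^n+X^L)\ge u_{k-1}$ when $k>0$, and $b(Q_k^n+X^L)\ge u_k$. Hence, for large $n$,
\[B(T_k^n+X)\ge u_{k-1}\ \ (k>0),\qquad a(Q_k^n+X)\ge B(Q_k^n+X)\ge u_k.\]
For $0<k<N$ and large $n$, we get $b(T_k^n+X)\ge\beta(u_{k-1},u_{k+1})$. This bound is at most $\cp{k+y}$, so
\[u_k\ge\beta(u_{k-1},u_{k+1}).\]
Thus $u_k\le u_{k-1}$ implies $u_{k+1}\le u_k$, and by repetition $u_k\ge u_N=N$. So $u_k\ge\cp{u_{k-1}+1}$ for all $k>0$, which gives $u_k=\cp{k+y}$. The first two inequalities follow. The third is clear for $k=N$, and otherwise $b(Q_k^n+X)\ge\beta(u_k,u_{k+1})=u_{k+1}$ for large $n$. The claim is proved.
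\medskip

Take $i=j$, and let $Q_k=Q_k^n$ for one large $n$. Then $b(P_k)=\beta(N,k)=k$. By induction on $\lambda(X)$, and with $y=\varphi(X)$,
\[b(P_k+X)\ge\beta(\cp{k+y-1},\cp{k+y})=\cp{k+y}.\qedhere\]
\end{proof}

From now on, $P_k$ and $Q_k$ denote fixed tolls of range $1$. Combining the Toll Lemma with \eqref{eq:phi} and the Shift Lemma gives
\begin{equation}\label{eq:toll}
a(Q_k+X)=b(P_k+X)=\cp{k+b(X)}\quad\text{if }\lambda(X)\le1\text{ and }t(X)=0.
\end{equation}

Here is a first application. Write $G\equiv0$ if $o(G+X)=o(X)$ for all games $X$, at the given total budget.

\begin{thm}[Invertible Representatives]\label{thm:inv}
Every feasible outcome $(a,b)$ is the outcome of a game $S$ with $S+\ov S\equiv0$. If $a+b=N$, then $S$ can be chosen so that $S+S\equiv0$.
\end{thm}

\begin{proof}
Let $S=\cg{P_a}{\ov{P_{N-b}}}$. Then $B(S)=a$ and $A(S)=b$, so $o(S)=(a,b)$. Both $S$ and $\ov S=\cg{P_{N-b}}{\ov{P_a}}$ satisfy the conditions in \eqref{eq:toll}. Therefore the two Left options of $Z=S+\ov S$ satisfy
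\[b(P_a+\ov S)=a+(N-a)=N,\qquad b(S+P_{N-b})=b+(N-b)=N.\]
Thus $B(Z)=N$, and $A(Z)=0$ because $Z$ is its own conjugate. By Lemma~\ref{lem:shift}, adding $Z$ never raises a threshold. By conjugation, it never lowers one. Finally, if $a+b=N$, then $\ov S$ and $S$ are the same form.
\end{proof}

\begin{example}
For $\tb=1$, the construction gives $Q_1=\cg{\cg0{-2}}{-2}$ and $P_1=\cg\nil{Q_1}$. The game $S=\cg{P_1}{\ov{P_1}}$ has the same outcome as $*$, namely $(1,1)$, and it has order two.
\end{example}

\section{Does every admissible triple appear?}\label{sec:appear}

It does. We take $H$ of the same shape as the game $S$ above. The game $G$ gets one more option for each player. These extra options are of no use in $G$ alone, but they decide the outcome of the sum.

\begin{thm}[First Main Theorem]\label{thm:main1}
Consider any total budget. If the triple $\omega_1,\omega_2,\omega_3$ is admissible, then $\omega_3\in\omega_1\oplus\omega_2$. The converse holds if $\omega_1$ or $\omega_2$ is cold, or if $\tb\le1$.
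\end{thm}

\begin{proof}
The converse is Theorem~\ref{thm:cold}. Consider an admissible triple $\omega_i=(a_i,b_i)$, and let
\[U=\begin{cases}\ov{Q_{a_2-a_3}}&\text{if }a_3\le a_2,\\[2pt]
\cg\nil{0,\,Q_{a_3-b_2}}&\text{if }a_3>a_2.\end{cases}\]
In the second case $a_3\ge b_2$, by feasibility. Let $U'$ be the game that the same recipe assigns to the conjugate triple, and put
\[G=\cg{P_{a_1},\,U}{\ov{P_{N-b_1}},\,\ov{U'}}.\]
Next, apply Lemma~\ref{lem:toll} with $j$ equal to the birthday of $G$, and write $K_k$ for the games called $P_k$ there. Put
\[H=\cg{K_{a_2}}{\ov{K_{N-b_2}}}.\]
We will show that $B(G)=a_1$, $B(H)=a_2$ and $B(G+H)=a_3$. The construction assigns $\ov G$ and $\ov H$ to the conjugate triple. So each identity $B=a_i$ brings with it $A=b_i$, and then Observation~\ref{obs:stake}(i) gives stake $0$ and outcome $\omega_i$.

Clearly $B(H)=a_2$. If $a_3\le a_2$, then $b(U)=N-a_2+a_3\ge a_1$ by \eqref{eq:adm}. If $a_3>a_2$, then $b(U)=N$, because $a(0)=N$. Hence $B(G)=a_1$. Thus $G$ and $H$ have stake $0$ and the desired outcomes, and \eqref{eq:toll} applies to $H$ and $\ov H$.

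The Left options of the sum are $P_{a_1}+H$, $G+K_{a_2}$ and $U+H$. For the first one, $b(P_{a_1}+H)=\cp{a_1+b_2}\ge a_3$. It remains to prove that $b(G+K_{a_2})\ge a_3$ and $b(U+H)=a_3$.

\medskip
\noindent\textbf{Case 1:} $a_3\le a_2$. Lemma~\ref{lem:toll} gives $b(G+K_{a_2})\ge a_2\ge a_3$. Since $b(\ov H)=N-a_2$, equation \eqref{eq:toll} gives
\[b(U+H)=N-a(Q_{a_2-a_3}+\ov H)=a_3.\]

\noindent\textbf{Case 2:} $a_3>a_2$. Now $\lambda(G)=1$, so $\varphi(G)=b_1$ by \eqref{eq:phi}. Hence $b(G+K_{a_2})\ge\cp{a_2+b_1}\ge a_3$. Since $\varphi(U)=N$, the only Left option of $U+H$ has $b(U+K_{a_2})=N$. Therefore $b(U+H)=A(U+H)$. The Right options of $U+H$ satisfy
\begin{gather*}
a(0+H)=a_2<a_3,\qquad a(Q_{a_3-b_2}+H)=a_3,\\
a(U+\ov{K_{N-b_2}})=N-b(\ov U+K_{N-b_2})\le b_2\le a_3.
\end{gather*}
So $b(U+H)=a_3$.
\end{proof}

\section{How much can a sum cost?}\label{sec:upper}

When neither component is cold, two dollars are enough to break \eqref{eq:adm}.

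\begin{example}
Let $\tb\ge2$, $G=\cg0{Q_1}$ and $H=\cg0{Q_2}$. Then $o(G)=(0,1)$, $o(H)=(1,1)$ and $B(G+H)=1$. By \eqref{eq:toll}, $a(G+Q_2)=3$. Hence $a(G+H)\ge2$. Left wins $G$ with the marker alone, and $H$ with a dollar alone, but she loses the sum with both.
\end{example}

The Shift Lemma shows that a large error requires a large stake in both components. Large stakes make the thresholds move in large steps, and this lets a concave function absorb the rounding error of each auction. The right function is
\[g(x)=(12x^2)^{1/3},\qquad x\ge0.\]
We have $g(x)<x$ if and only if $x>12$, and then $g'(x)<2/3$. The binomial series gives $(1-\xi)^{2/3}+(1+\xi)^{2/3}\le2-\frac29\xi^2$ for $|\xi|\le1$. Taking $\xi=t/x$, we obtain
\begin{equation}\label{eq:concave}
g(x-t)+g(x+t)\le2g(x)-\tfrac83\quad\text{if }x>12\text{ and }g(x)\le t\le x.
\end{equation}

\begin{lem}\label{lem:low}
Let $F(y)=y+\lfloor g(y)\rfloor$. For all games $G$ and $H$,
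\[a(G+H)\le a(G)+F(b(H))\quad\text{and}\quad b(G+H)\le b(G)+F(b(H)).\]
\end{lem}

\begin{proof}
By Theorem~\ref{thm:cold}, we may assume that $a(G)\le b(G)\le a(G)+1$. Write $y=b(H)$, $t=t(H)$ and $c=F(y)$. If $t\le g(y)$, then $A(H)\le c$, and Lemma~\ref{lem:shift} applies. So assume that $g(y)<t\le y$, which forces $y>12$.

By induction, $B(G+H)\le B(G)+c$, and $a(G^R+H)\le A(G)+c$ for all $G^R$. If $A(G+H)\le A(G)+c$, we are done by Lemma~\ref{lem:rec}. Otherwise $A(G+H)=a(G+H^R)$ for some $H^R$. Here $b(H^R)\le a(H^R)+1\le y+t+1$, and some $H^L$ has $b(H^L)\le y-t$. By induction,
\[B(G+H)\le u:=b(G)+F(y-t),\qquad A(G+H)\le v:=a(G)+F(y+t+1).\]
Since $F$ is strictly increasing, $u\le v$. By \eqref{eq:concave} and the bound on $g'$,
\[F(y-t)+F(y+t+1)\le2y+1+2g(y)-\tfrac83+\tfrac23<2c+1.\]
Hence $u+v\le a(G)+b(G)+2c$. Rounding half of this down and up gives $\alpha(u,v)\le a(G)+c$ and $\beta(u,v)\le b(G)+c$.
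\end{proof}

The error is also small when the two thresholds nearly exhaust the total budget. Let $\psi(z)=z-g(z)$ for $z\ge12$, and $\psi(z)=0$ for all real $z\le12$. This function is convex, nondecreasing and $1$-Lipschitz, and $\psi(z)\ge z-g(z)$ for $z\ge0$. For integers $\sigma$, put
\[\Phi(\sigma)=N-\lceil\psi(N-\sigma)\rceil.\]
Then $\Phi$ is nondecreasing and $\Phi(\sigma)\ge\cp\sigma$. If $\sigma\le N$, then $\Phi(\sigma)\le\sigma+g(N-\sigma)$.

\begin{lem}\label{lem:high}
If neither $G$ nor $H$ is cold, then both thresholds of $G+H$ are at most $\Phi(b(G)+b(H))$.
\end{lem}

\begin{proof}
Let $\sigma=b(G)+b(H)$ and $z=N-\sigma$. If $z\le12$, then $\Phi(\sigma)=N$. So let $z>12$, in which case $\Phi(\sigma)=\sigma+\lfloor g(z)\rfloor$. If one of the stakes is at most $g(z)$, then Lemma~\ref{lem:shift} applies.

Otherwise, by symmetry, assume that $A(G+H)=a(G^R+H)$ for some $G^R$. Let $t=t(G)>g(z)$, and choose $G^L$ with $b(G^L)\le b(G)-t$. Then
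\[b(G^L+H)\le\Phi(\sigma-t),\qquad a(G^R+H)\le\Phi(\sigma+t+1).\]
Each bound holds by Theorem~\ref{thm:cold} if the option of $G$ is cold, and by induction if it is not. By the properties of $\psi$ and \eqref{eq:concave},
\begin{align*}
\psi(z+t)+\psi(z-t-1)&\ge\psi(z+g(z))+\psi(z-g(z))-1\\
&\ge2\psi(z)+\tfrac53>2\lceil\psi(z)\rceil-1.
\end{align*}
Hence $\Phi(\sigma-t)+\Phi(\sigma+t+1)\le2\Phi(\sigma)$, and Lemma~\ref{lem:rec} finishes the proof.
\end{proof}

\section{The exponent is attained}\label{sec:lower}

We will construct two games in whose sum Left must pay a full stake on top of the two thresholds. The construction raises the stake in small steps. It uses two tools: a way of giving Right every option that is harmless in a single component, and a maximum principle for integer valued functions.

\begin{defi}[Saturation]
Let $G$ be a game and let $n\ge0$. The Left options of $G^{[n]}$ are the games $(G^L)^{[n]}$. Its Right options are those of $G$, together with all the finitely many forms $X$ born by day $n$ such that $a(X)\le A(G)$.
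\end{defi}

By induction, $G^{[n]}$ has the same values of $A$, $B$, $a$ and $b$ as $G$. Passing from $G$ to $G^{[n]}$, or increasing $n$, only adds Right options in the game tree. By Lemma~\ref{lem:rec} and induction, this lowers no threshold of any sum. So the thresholds of $G^{[n]}+H^{[n]}$ are eventually constant. Denote their final values by $a^*(G,H)$ and $b^*(G,H)$. They are symmetric in $G$ and $H$, and they are at least the thresholds of $G+H$.

Let $B^*(G,H)$ be the minimum of $N$ and all the numbers $b^*(G^L,H)$ and $b^*(G,H^L)$. For $0\le c\le N$, let
\[\rho(c,H)=\max\{a^*(X,H): a(X)\le c\}.\]
Then
\begin{equation}\label{eq:star}
\begin{aligned}
a^*(G,H)&\ge\alpha\bigl(B^*(G,H),\rho(A(G),H)\bigr),\\
b^*(G,H)&\ge\beta\bigl(B^*(G,H),\rho(A(G),H)\bigr),
\end{aligned}
\end{equation}
and by symmetry the same holds with $\rho(A(H),G)$. To see this, choose $X$ attaining $\rho(A(G),H)$, and $k$ such that $a(X^{[k]}+H^{[k]})=a^*(X,H)$. For large $n$, the game $X^{[k]}$ is a Right option of $G^{[n]}$, and $a(X^{[k]}+H^{[n]})\ge a^*(X,H)$. Also $B(G^{[n]}+H^{[n]})=B^*(G,H)$ for large $n$, so Lemma~\ref{lem:rec} gives \eqref{eq:star}.

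In the other direction, the Shift Lemma gives
\begin{equation}\label{eq:starshift}
\begin{gathered}
a^*(G,H)\le a(G)+A(H),\qquad b^*(G,H)\le b(G)+A(H),\\
\rho(c,H)\le c+A(H).
\end{gathered}
\end{equation}

Let the \emph{height} $h(G)$ be the largest value of $A$ on $G$ and on the games reachable from $G$ by Left moves only. After saturation, games of small height are at least almost additive.

\begin{lem}\label{lem:base}
Let $G$ and $H$ be games, and let $c\ge0$.
\begin{enumerate}[(i)]
\item If $c+h(H)\le N$, then $b^*(P_c,H)\ge c+b(H)$ and $\rho(c,H)\ge c+b(H)-1$.
\item If $h(G)+h(H)\le N$, then $b^*(G,H)\ge b(G)+b(H)-1$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $b(X)\le A(X)\le h(X)$ for every game $X$.

For (i), we prove $b^*(Y,H)\ge c+b(H)$ by induction on $H$, first for $Y=P_c$ and then for $Y=\cg{P_c}{Q_c}$. In both cases $b(Y)=c$, $t(Y)=0$ and $\lambda(Y)\le1$. So \eqref{eq:toll} gives
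\[\rho(A(H),Y)\ge a(Q_{A(H)}+Y)=c+A(H).\]
By induction, $B^*(Y,H)\ge c+\min\{B(H),b(H)\}$. The inequality now follows from \eqref{eq:star} and Observation~\ref{obs:stake}(iii). The second choice of $Y$ has $a(Y)=c$, so $\rho(c,H)\ge a^*(Y,H)\ge b^*(Y,H)-1$.

For (ii), assume by symmetry that $B(G)+b(H)\le b(G)+B(H)$. By induction,
\[B^*(G,H)\ge\min\{B(G),b(G)\}+b(H)-1.\]
By (i), $\rho(A(G),H)\ge A(G)+b(H)-1$. Apply \eqref{eq:star} and Observation~\ref{obs:stake}(iii) again.
\end{proof}

The second tool is where the exponent comes from. If an integer valued function is midpoint convex for all steps of length at least about $s^2$, then one increase forces faster and faster increases. After about $s$ steps, covering a distance of about $s^3$, it has gained more than $s^2$.

\begin{lem}[Plateau]\label{lem:plateau}
Let $s\ge1$ and $x$ be integers, and put $D=4s^2$ and $w=4s^3$. Let $\delta$ and $\gamma$ map the integers $u$ with $|u-x|\le30w$ to $\{0,\ldots,s^2+1\}$. Suppose that each of
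\begin{equation}\label{eq:convex}
2\delta(u)\le\delta(u-t)+\gamma(u+t),\qquad
2\gamma(u)\le\delta(u-t)+\gamma(u+t+1)
\end{equation}
holds whenever $t\ge D$ and its arguments are in the domain. Then there is a constant $\mu$ such that $\delta(u)=\gamma(u)=\mu$ for $|u-x|\le2w$.
\end{lem}

\begin{proof}
We may take $x=0$. Let $M(r)$ be the largest value of $\delta$ and $\gamma$ on $[-r,r]$. Suppose that $t\ge D$, $r\ge2t$ and $r+t+1\le30w$. If $|u|\le r$, then one argument on each right-hand side of \eqref{eq:convex} has absolute value at most $r-t$. Hence
\begin{equation}\label{eq:M}
2M(r)\le M(r-t)+M(r+t+1).
\end{equation}

We first show that $M(4w)=M(26w)$. If not, choose $4w<r_0\le26w$ with $M(r_0)>M(r_0-1)$. Put $t_i=D+2i$. We construct $r_0<r_1<\cdots<r_{2s}$ such that
\[r_i\le r_0+2iD,\qquad M(r_i)>M(r_i-1),\qquad M(r_i)-M(r_i-t_i)\ge i+1.\]
These conditions hold for $i=0$. Suppose that they hold for some $i<2s$. Since $t_i+1\le2D$, we may apply \eqref{eq:M}, which gives $M(r_i+t_i+1)\ge M(r_i)+i+1$. Let $r_{i+1}$ be the least radius with $M(r_{i+1})\ge M(r_i)+i+1$. Then $r_{i+1}\le r_i+t_i+1$, so the first two conditions hold. Moreover $r_{i+1}-t_{i+1}\le r_i-1$, so $M(r_{i+1}-t_{i+1})\le M(r_i)-1$, which gives the third. Now $M(r_{2s})\ge1+2+\cdots+2s>s^2+1$, a contradiction.

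Let $\mu=M(26w)$. Whenever the left-hand side of an inequality in \eqref{eq:convex} equals $2\mu$, and its arguments lie in $[-26w,26w]$, both terms on the right equal $\mu$. One of the two functions attains $\mu$ in $[-4w,4w]$. Taking $t=7w$ there, we find
\[u_-\in[-11w,-3w]\quad\text{and}\quad u_+\in[3w,11w+1]\quad\text{with}\quad\delta(u_-)=\gamma(u_+)=\mu.\]
Let $|u|\le2w$. The first inequality at $u_-$, with $t=u-u_-$, gives $\gamma(u)=\mu$. The second inequality at $u_+$, with $t=u_+-u$, gives $\delta(u)=\mu$. In both cases $t\ge w\ge D$, and all arguments have absolute value at most $24w+3$.
\end{proof}

\begin{thm}[Second Main Theorem]\label{thm:main2}
Consider any total budget, and two feasible outcomes $\omega_1=(a_1,b_1)$ and $\omega_2=(a_2,b_2)$, neither of them cold, with $b_1+b_2\le N$. Let
\[m=\min\{b_1,\ b_2,\ N-b_1-b_2\}\quad\text{and}\quad e=\left\lfloor m^{1/3}/5\right\rfloor^2.\]
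\begin{enumerate}[(i)]
\item Every $(a_3,b_3)\in\omega_1\oplus\omega_2$ satisfies $a_3,b_3\le b_1+b_2+(12m^2)^{1/3}$.
\item The set $\omega_1\oplus\omega_2$ contains the outcome
\[\bigl(\min\{a_1+b_2,\ a_2+b_1\}+e,\ \ b_1+b_2+e\bigr).\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:low}, applied in both orders, and Lemma~\ref{lem:high}. If $e=0$, then the triple in (ii) is admissible, and Theorem~\ref{thm:main1} applies. So let $e=s^2$ with $s\ge1$. Put $x=b_1$, $y=b_2$, $D=4s^2$ and $w=4s^3$. Then
\begin{equation}\label{eq:room}
30w+D\le125s^3\le\min\{x,\ y,\ N-x-y\}.
\end{equation}

For $0\le u\le N-D$, define
\[E_u=\begin{cases}P_u&\text{if }u<D,\\ \cg{E_{u-D}}{Q_{u+D}}&\text{if }u\ge D.\end{cases}\]
Then $b(E_u)=u$ and $h(E_u)\le u+D$. For $z\in\{x,y\}$ and $0\le d\le2s^2+1$, define
\[W(z,d)=\cg{E_{z-\lceil d/2\rceil}}{Q_{z+\lfloor d/2\rfloor}}.\]
This game has $A-B=d$ and height at most $z+D$. Its outcome is $(z,z)$ if $d$ is even, and $(z-1,z)$ if $d$ is odd. We will show that the bounds \eqref{eq:starshift} are attained against these games.

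Fix $W=W(y,d)$. For $|u-x|\le30w$, define the deficits
\begin{align*}
\delta(u)&=u+A(W)-\max\{b^*(Y,W): b(Y)=u,\ h(Y)\le x+30w\},\\
\gamma(u)&=u+A(W)-\rho(u,W).
\end{align*}
The game $Y=P_u$ shows that the maximum is over a nonempty set. For $x-3w\le u\le x$, define also
\[\varepsilon(u)=u+A(W)-b^*(E_u,W).\]
By \eqref{eq:room}, Lemma~\ref{lem:base} applies to $W$ and to its Left option $W^L$, together with any $c\le x+30w$ or any game of height at most $x+30w$. With \eqref{eq:starshift}, it shows that all three deficits lie in $\{0,\ldots,s^2+1\}$.

\medskip
\noindent\textbf{Claim 1.} There is a constant $\mu$ such that $\delta(u)=\gamma(u)=\mu$ for $|u-x|\le2w$, and $\varepsilon(u)\le\mu$ for $x-D\le u\le x$.

\smallskip
\noindent\emph{Proof of Claim 1.} Consider $X=\cg Y{Q_v}$, where
\[t\ge D,\quad b(Y)=u-t,\quad v\in\{u+t,\,u+t+1\},\quad h(Y)\le x+30w,\quad v\le x+30w.\]
Then $o(X)=(u,v-t)$ and $h(X)\le x+30w$. Left gains nothing by moving in $W$. Indeed, $t\ge d+1$, so Lemma~\ref{lem:base} and \eqref{eq:starshift} give
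\[b^*(X,W^L)\ge u+B(W)-1\ge u-t+A(W)\ge b^*(Y,W).\]
Thus $B^*(X,W)=b^*(Y,W)$. Similarly, $\rho(v,W)\ge v+y-1\ge b^*(Y,W)$. Hence \eqref{eq:star} yields
\[2b^*(X,W)\ge b^*(Y,W)+\rho(v,W),\qquad 2a^*(X,W)\ge b^*(Y,W)+\rho(v,W)-1.\]
Choose $Y$ attaining the maximum in $\delta(u-t)$. The first inequality with $v=u+t$, and the second with $v=u+t+1$, give \eqref{eq:convex}. So the Plateau Lemma provides $\mu$.

Choose instead $t=D$, $Y=E_{u-D}$ and $v=u+D$, so that $X=E_u$. For $x-2w\le u\le x$, the first inequality gives $2\varepsilon(u)\le\varepsilon(u-D)+\mu$. Starting from $x-D\le u\le x$, we may apply this $2s$ times, and we get $\varepsilon(u)-\mu\le(s^2+1)/4^s<1$. Claim 1 follows.

\medskip
Everything so far also holds with $x$ and $y$ interchanged.

\medskip
\noindent\textbf{Claim 2.} For every $0\le d\le2s^2+1$, and for both orders of $x$ and $y$, we have $\mu=0$.

\smallskip
\noindent\emph{Proof of Claim 2.} We use induction on $d$. If $d=0$, then $A(W)=y$, and Lemma~\ref{lem:base}(i) gives $b^*(P_x,W)\ge x+y$. So $\mu=\delta(x)=0$.

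Let $d\ge1$, and suppose that $\mu\ge1$. We test $W$ against $V=W(x,d-1)$. By induction, Claim 1 holds for $V$ with the constant $0$. Therefore
\[b^*(V,W^L)=A(V)+B(W)=B(V)+A(W)-1\]
and $\rho(A(W),V)=A(V)+A(W)$. Claim 1 for $W$ gives $b^*(V^L,W)\ge B(V)+A(W)-\mu$. Since $\mu\ge1$, it follows that
\[B^*(V,W)\ge B(V)+A(W)-\mu.\]
Recall that $\alpha(u,v)+\beta(u,v)=u+v$ when $u\le v$. Adding the two inequalities in \eqref{eq:star}, in their version with $\rho(A(W),V)$, we get
\begin{align*}
a^*(V,W)+b^*(V,W)&\ge A(V)+B(V)+2A(W)-\mu\\
&=a(V)+b(V)+2A(W)-\mu.
\end{align*}
Hence $\gamma(a(V))+\delta(b(V))\le\mu$. But $a(V)$ and $b(V)$ lie in $\{x-1,x\}$, so the left-hand side equals $2\mu$. This contradiction proves Claim 2.

\medskip
Finally, let $G=W(x,2s^2+b_1-a_1)$ and $H=W(y,2s^2+b_2-a_2)$. Their outcomes are $\omega_1$ and $\omega_2$. We have $B(G)=a_1-e$ and $A(G)=b_1+e$, and similarly for $H$. By the two claims,
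\[b^*(G^L,H)=a_1+b_2,\quad b^*(G,H^L)=a_2+b_1,\quad\rho(A(G),H)=b_1+b_2+2e.\]
So $B^*(G,H)=\min\{a_1+b_2,a_2+b_1\}$, which is $b_1+b_2$ or $b_1+b_2-1$. By \eqref{eq:star}, $a^*(G,H)\ge B^*(G,H)+e$ and $b^*(G,H)\ge b_1+b_2+e$. By \eqref{eq:starshift}, both are equalities. For large $n$, the games $G^{[n]}$ and $H^{[n]}$ prove (ii).
\end{proof}

If $b_1+b_2>N$, then the upper bounds in \eqref{eq:adm} are at least $N$, so they cannot fail. The lower bounds are handled by conjugation. Since $m\le N/3$, and since we may take $b_1=b_2=\lfloor N/3\rfloor$, Theorems~\ref{thm:cold} and~\ref{thm:main2} give the following.

\begin{cor}
Let $\kappa(\tb)\ge0$ be the largest amount by which the outcomes of two games and their sum violate an inequality in \eqref{eq:adm}. Then
\[\left\lfloor\tfrac15\lfloor N/3\rfloor^{1/3}\right\rfloor^2\le\kappa(\tb)\le1+\left(\tfrac43N^2\right)^{1/3}.\]
In particular, $\kappa(\tb)=\Theta(\tb^{2/3})$ as $\tb\to\infty$.
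\end{cor}

\section{Further questions}

We have not tried to optimize the constants in Theorem~\ref{thm:main2}. Does $\kappa(\tb)/\tb^{2/3}$ converge? Is there a usable exact description of $\omega_1\oplus\omega_2$ when $\tb\ge2$ and neither outcome is cold?

For several components, Lemma~\ref{lem:low} gives
\[b(G_1+\cdots+G_k)\le\sum_{i=1}^kb(G_i)+\sum_{i=2}^kg(b(G_i)).\]
Can the errors really add up in this way, or does a long sum share them? Finally, our constructions use positions where only one player can move, and we have not estimated their birthdays. It would be interesting to know the addition table of the dicots, and the first day on which a given violation is born.

\end{document}
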